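# Efficient Private Mean Estimation at Nearly Gaussian Rates for Every Known Noise Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—We estimate $\mu\in\mathbb R^d$ under pure $\varepsilon$-differential privacy from samples of $\mu+\mathcal D$, where the noise distribution $\mathcal D$ is known but otherwise arbitrary. It need not be symmetric or have any finite moment. After a calibration of polynomial size, which uses no private data, a polynomial-time algorithm reaches accuracy $\alpha$ with $\widetilde O(d/\alpha^2+d/(\varepsilon\alpha))$ samples. This is the optimal rate for Gaussian noise. Given a sampler for $\mathcal D$, the calibration also takes polynomial time, at the price of an arbitrarily small constant increase in the exponent of $\alpha$ in the second term. The earlier efficient bound with linear dependence on $d$ was $\widetilde O(d/(\varepsilon\alpha^2))$, for noise of bounded covariance. Our estimators also tolerate adversarial corruption.**

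***Index Terms*—Differential privacy, mean estimation, heavy-tailed distribution, multivariate truncation, robust statistics.**

## I. Introduction

Many measurements consist of an unknown signal plus noise whose law has been modeled or recorded in advance. When the measurements come from individuals, an estimate of the signal should reveal little about any one of them. We use the following standard requirement.

**Definition 1 (Pure Differential Privacy [2]):** A randomized algorithm $M$ is $\varepsilon$-DP if, whenever $X'$ is obtained from $X$ by replacing one record, every event $E$ satisfies
$$\mathbb P[M(X)\in E]\le e^{\varepsilon}\,\mathbb P[M(X')\in E].\tag{1}$$

Yang, Xu and Gu [1] studied this problem on the real line, with samples from a translate $\mu+\mathcal D$ of a given distribution. They truncate the data at a level $T(\alpha)$ for which
$$\mathbb E_{Y\sim\mathcal D}\,(|Y|-T(\alpha))_+\le\alpha,\tag{2}$$
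and privacy then costs $T(\alpha)/(\varepsilon\alpha)$ samples. For heavy tails this can be an arbitrarily high power of $1/\alpha$. They left the multivariate case open.

Table I lists the bounds closest to ours. The multivariate algorithms of [3], [4], [5] do not need the noise law, and they gain nothing when it is given. The recent estimators of Chen, Sridharan and Steurer [6] treat sparse means and list decoding, again under Gaussian or moment assumptions.

**TABLE I. Sample complexity under pure differential privacy**

| Assumption on the noise | Sample complexity | Time | Reference |
|---|---|---|---|
| $d=1$, bounded variance, tail function $T$ | $\frac1{\alpha^2}+\frac{T(\alpha)}{\varepsilon\alpha}$ | polynomial | [1] |
| Sub-Gaussian, identity covariance | $\frac d{\alpha^2}+\frac d{\varepsilon\alpha}$ | polynomial | [3] |
| Bounded $q$-th moments | $\frac d{\alpha^2}+\frac d{\varepsilon\alpha^{q/(q-1)}}$ | exponential | [4] |
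| Bounded $q$-th moments | $\frac d{\alpha^2}+\frac{d^{3/2}}{\varepsilon\alpha^{q/(q-1)}}$ | polynomial | [4] |
| Bounded covariance | $\frac d{\varepsilon\alpha^2}$ | polynomial | [5] |
| **Any known noise** | $\frac d{\alpha^2}+\frac d{\varepsilon\alpha}$ | polynomial after calibration | Theorem 1(a) |
| **Any noise that can be sampled** | $\frac d{\alpha^2}+\frac d{\varepsilon\alpha^{1+1/(k-1)}}$ | polynomial for each fixed $k$ | Theorem 1(b) |

*Logarithmic factors and the term depending on the range of $\mu$ are omitted.*

If running time is ignored, the tail of a known noise should not matter, because the quantiles of every projection move with $\mu$. Indeed, Peng, Prasadan and Neykov [10] show that known noise of finite variance admits the Gaussian minimax rate in non-private robust estimation. The difficulty is to use all projections efficiently. Using only the coordinates costs $d^{3/2}/(\varepsilon\alpha)$ samples.

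There is a recognized obstacle. Private estimators with high confidence are robust [8]. Hopkins and Li [7] give evidence that, when a fraction $\eta$ of the data is corrupted, bounds on higher moments alone do not let efficient algorithms beat error $\sqrt\eta$. This error corresponds to the privacy cost $d/(\varepsilon\alpha^2)$. Known ways around the obstacle use special structure, such as certifiable or sub-Gaussian moments [11], or light tails with known covariance [16]. Closest in spirit to our work, Novikov, Steurer and Tiegel [9] apply explicit Huber-type maps to symmetric product and elliptical noise, without privacy.

This leaves a question: does knowledge of the noise, with no structure at all, make efficient private estimation as easy as it is for Gaussian noise?

## II. Informal Statement of Results

We show that it does. Throughout, $|\cdot|$ is the Euclidean norm, $x_u=\langle u,x\rangle$, and $C,c$ denote positive universal constants. Fix $\kappa=10^{-8}$; no constant has been optimized. Our only assumption on $Y\sim\mathcal D$ is
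$$\mathbb P(|Y_u|>1)\le\kappa\quad\text{for every unit vector }u.\tag{3}$$
Every distribution on $\mathbb R^d$ satisfies (3) after rescaling, so it just fixes the unit in which $\alpha$ is measured. We observe $X_i=\mu+Y_i$, with independent $Y_i\sim\mathcal D$ and $|\mu|\le R$. If $\mathcal D$ is centered, then $\mu$ is the mean.

Our $\varepsilon$-DP estimator has error at most $\alpha$, with probability $1-\beta$, from
$$n=\widetilde O\left(\Big(d+\log\frac1\beta\Big)\Big(\frac1{\alpha^2}+\frac{\tau}{\varepsilon\alpha}\Big)+\frac{d\log (2R)}{\varepsilon}\right)\tag{4}$$
samples. The level $\tau$ takes the place of $T(\alpha)$, but *it does not depend on the noise*. The estimator uses a *calibration*, a list of numbers prepared without the private data. There are two ways to obtain one.

- For every $\mathcal D$ there exists a calibration of size $\mathrm{poly}(d/\alpha)$ with $\tau=O(\sqrt{\log(2/\alpha)})$, the Gaussian value of $T(\alpha)$. We do not claim that it can be found quickly.
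- For every even $k\ge4$, a calibration with $\tau=O(\sqrt k\,\alpha^{-1/(k-1)})$ can be computed from simulated or public samples of $\mathcal D$. For fixed $k$, the time and the number of these samples are polynomial.

A fraction $c\alpha/\tau$ of the private data may also be corrupted. For this robustness guarantee, we show that the trade-off in the second construction is unavoidable for statistical query algorithms.

## III. Private Mean Estimation for Arbitrary Known Noise

This section states the main lemma, the algorithm and its guarantee. Complete proofs are in the supplementary material. Running times count real arithmetic operations. We follow the usual convention that bounded convex programs, including semidefinite programs, are solved exactly in polynomial time, and we do not track bit precision.

### A. Technical Lemma

Clipping to a ball is not enough in high dimension. The radius must be at least of order $\sqrt d$, and heavy tails in individual directions survive inside such a ball. We need a map that shortens the tails in every direction and still transmits a translation.

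**Definition 2 (Truncation):** A map $\Psi:\mathbb R^d\to\mathbb R^d$ is a $(\tau,\xi)$-truncation of a random vector $V$ if $|\Psi|\le\sqrt d$, the map is $3\sqrt d$-Lipschitz, and for all unit $u$ and all $|h|\le\kappa$:

1) $\|\Psi_u(V+h)\|_{L^2}\le1$;

2) $\|\Psi_u(V+h)-\Psi_u(V)-h_u\|_{L^2}\le|h|/100+\xi$;

3) $\mathbb E\big[\Psi_u(V+h)^2\,\mathbf 1\{|\Psi_u(V+h)|>\tau\}\big]\le\tau\xi$.

**Lemma 1 (Multivariate Truncation):** Suppose that $\mathbb P(|V_u|>\kappa)\le\kappa$ for all unit $u$, and let $0<\xi\le1/2$.

(a) $V$ has a $(\tau,\xi)$-truncation with $\tau=C\sqrt{\log(1/\xi)}$ that is specified by $\mathrm{poly}(d/\xi)$ numbers and can be evaluated in time $\mathrm{poly}(d/\xi)$.

(b) For even $k\ge4$, a $(\tau,\xi)$-truncation with $\tau=C\sqrt k\,\xi^{-1/(k-1)}$ can be found with probability $1-\beta$ from independent samples of $V$. The sample size, construction time and evaluation time are $(kd)^{O(k)}\mathrm{poly}(1/\xi,\log(1/\beta))$.

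In both cases the map has the form
$$\Psi(y)=e^{-\frac12y^\top(M+I/d)y}\;\arg\min_z\Big\{\tfrac12|y-z|^2+Q(z)\Big\},\tag{5}$$
where the matrix $M$ and the convex function $Q$ each solve a convex problem. The function $Q$ is a sum of terms $(|z_v|-b)_+$, as in (2), for part (a), and a polynomial for part (b). Optimality of $Q$ forces light tails. The key observation is that both families of functions are preserved by Gaussian averaging along a single direction. Comparing $Q$ with these averages yields property 2), with no loss in $d$ or $k$.

The weight in (5) is a constructive version of the Nikishin–Maurey factorization [12]. The problem defining $Q$ restricts the dual of Wasserstein projection in convex order [13] to a smaller family of functions. Our use of second differences recalls Caffarelli's contraction theorem [14].

### B. Our Algorithm

The algorithm repeatedly halves a bound on its error. Put
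$$r_j=3\sqrt d\,2^{-j},\qquad s_j=\frac{\max(1,r_j)}{\kappa},\qquad \gamma_j=\frac{r_j}{s_j},\qquad \xi=\frac{\kappa\alpha}{100},\tag{6}$$
and let $J$ be the least integer with $r_J\le\alpha$. For $0\le j<J$ we have $\kappa\alpha\le\gamma_j\le\kappa$, and $V_j=Y/s_j$ satisfies the hypothesis of Lemma 1.

A *calibration at level* $\tau\ge300$ consists, for each such $j$, of a $(\tau,\xi)$-truncation $\Psi_j$ of $V_j$, a vector $m_j$ and a symmetric matrix $\Gamma_j$ with
$$|m_j-\mathbb E\Psi_j(V_j)|\le\xi,\qquad \|\Gamma_j-\mathbb E\Psi_j(V_j)\Psi_j(V_j)^\top\|_{\rm op}\le\xi.\tag{7}$$

Let $\mathcal S=\{(u,U):U\succeq uu^\top,\ \operatorname{tr}U\le1\}$ and
$$f_{u,U}(z)=\min\{\langle u,z\rangle+z^\top Uz/\tau,\ 2\tau\}.\tag{8}$$
Given points $z_1,\dots,z_n$, round $j$ uses the score
$$S(t)=\max_{(u,U)\in\mathcal S}\Big\{\frac1n\sum_{i=1}^nf_{u,U}(z_i)-\frac{\langle U,\Gamma_j\rangle}{\tau}-\langle u,m_j+t\rangle\Big\}.\tag{9}$$
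It is convex and $1$-Lipschitz in $t$, and it is the value of a semidefinite program.

For the starting point, let $S_0(\theta)$ be the largest of the $2d$ counts $\#\{i:X_{il}>\theta_l+2\}$ and $\#\{i:X_{il}<\theta_l-2\}$, where $1\le l\le d$.

> **Algorithm 1: DP Mean Estimation with Known Noise**
>
> **Input:** $X_1,\dots,X_n$; parameters $\varepsilon,\alpha,R$; a calibration at level $\tau$.
>
> 1. Draw $\theta_0\in\mathbb Z^d\cap[-\lceil R\rceil,\lceil R\rceil]^d$ with probability proportional to $e^{-\varepsilon S_0(\theta_0)/4}$.
> 2. For $j=0,\dots,J-1$:
>    - Set $z_i=\Psi_j((X_i-\theta_j)/s_j)$ for all $i$.
>    - Draw $t$ from the ball $|t|\le2\gamma_j$ with density proportional to $\exp(-\varepsilon nS(t)/(18J\tau))$, up to a factor $e^{\pm\varepsilon/(8J)}$.
>    - Set $\theta_{j+1}=\theta_j+s_jt$.
>
> **Output:** $\widehat\mu=\theta_J$.

Placing a semidefinite score inside the exponential mechanism [15] is an idea of [5]. Controlling outliers through a known second moment goes back to [16], and iterative private refinement appears in [17] and [5].

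**Theorem 1:** Let $\mathcal D$ satisfy (3). Let $0<\alpha,\varepsilon\le1$, $0<\beta\le1/2$, $R\ge1$ and $\ell=\log(3d/\alpha)$. Algorithm 1 is $\varepsilon$-DP on all datasets. If $|\mu|\le R$ and
$$n\ge C\ell\Big(d+\log\frac\ell\beta\Big)\Big(\frac1{\alpha^2}+\frac\tau{\varepsilon\alpha}\Big)+\frac{Cd\log(2R)}\varepsilon,\tag{10}$$
then $|\widehat\mu-\mu|\le\alpha$ with probability at least $1-\beta$. This remains true if an adversary who sees the samples and the calibration replaces a fraction $\eta\le c\alpha/\tau$ of the samples. These guarantees hold in each of the following settings.

(a) $\tau=O(\sqrt{\log(2/\alpha)})$. The calibration has size $\mathrm{poly}(d/\alpha)$ and depends only on $\mathcal D$ and $\alpha$. Given the calibration, the running time is $\mathrm{poly}(n)$.

(b) $\tau=O(\sqrt k\,\alpha^{-1/(k-1)})$ for any even $k\ge4$. The calibration is computed from a sampler for $\mathcal D$. The total running time, counting one step per call to the sampler, is $(kd)^{O(k)}\mathrm{poly}(n)$.

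With $k$ of order $\log(2/\alpha)$, part (b) attains the sample size of part (a) in quasi-polynomial total time.

## IV. Theoretical Verification

We compare the theorem with earlier bounds and then examine the loss in part (b). We report no numerical experiments.

### A. Specific Distributions

*1) Gaussian Distributions:* Gaussian noise requires $\Omega(d/\alpha^2+d/(\varepsilon\alpha)+d\log R/\varepsilon)$ samples for small $\alpha$; see [20], [3]. Hence, as a bound valid for all noise laws, part (a) is optimal up to logarithmic factors. Its error under corruption is $O(\eta\sqrt{\log(1/\eta)})$, which matches the efficient Gaussian estimators and the statistical query barrier for them [16], [21].

*2) Distributions With Bounded Moments:* If $\mathbb E|Y_u|^q\le1$ for all unit $u$ and some $q\ge1$, then $\kappa Y$ satisfies (3). For known noise with bounded covariance, the privacy cost therefore falls from $d/(\varepsilon\alpha^2)$ in [5] to $d/(\varepsilon\alpha)$, up to logarithms. Part (b) with $k=4$ already gives $d/(\varepsilon\alpha^{4/3})$. Information beyond the moment bound is necessary for this improvement, even when $d=1$ [4].

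*3) Lévy-Stable Distributions:* For univariate stable noise of index $a\in(1,2)$, the privacy cost in [1] is $1/(\varepsilon\alpha^{a/(a-1)})$. At $a=1.5$ this equals $1/(\varepsilon\alpha^3)$. Consider any symmetric stable law on $\mathbb R^d$ whose projections have scale at most one, with arbitrary dependence between coordinates. It satisfies (3) after rescaling by a constant depending only on $a$. Part (a) gives privacy cost $\widetilde O(d/(\varepsilon\alpha))$ for every fixed $a\in(0,2]$, including Cauchy noise.

### B. The Cost of Calibration

For fixed $k$, part (b) attains error $O(\eta^{1-1/k})$ with resources $d^{O(k)}$. Improving the exponent requires resources $d^{\Omega(k)}$ in the statistical query model, even when the clean noise can be queried.

**Proposition 1:** For each even $k\ge4$ there is $c_k>0$ such that the following holds for $0<\eta\le c_k$ and $d\ge d_0(k,\eta)$. An algorithm may request expectations of functions $f:\mathbb R^d\to[-1,1]$, each answered to within $d^{-k/8}$. It may do so under $\mathcal D$ and under a law $\mathcal D'$ within total variation distance $\eta$ of $\mu+\mathcal D$. Suppose it finds $\mu$ to within $c_k\eta^{1-1/k}$ with probability $2/3$ whenever $|\mu|\le1$ and $\mathcal D$ is centered with identity covariance. Then it makes $2^{\Omega(\sqrt d)}$ queries.

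## V. Conclusion

Every known noise distribution admits an efficient, private and robust estimator with the Gaussian sample complexity, up to logarithmic factors. A sampler suffices to construct, in polynomial time, an estimator whose exponent is arbitrarily close to the Gaussian one. Proposition 1 indicates that this last loss is necessary when robustness is required. We do not know whether it is necessary for privacy alone.

## Supplementary Material

### A. Proof of Lemma 1

Steps 1–4 are common to both parts. Let $G\sim N(0,I_d)$ and $g\sim N(0,1)$ be independent. Put $\zeta=c(\xi/d)^2$ with $c$ sufficiently small, so that in particular $\zeta\le\min(\kappa,\xi^2/4)$.

**Step 1: A weight that bounds the second moments.** For $U\succeq0$ with $\operatorname{tr}U\le1$, let
$$w_U(y)=\exp\big(-\tfrac12y^\top(U+I/d)y\big).$$
For each $v\in\mathbb R^d$, the hypothesis gives $\mathbb E[1-\cos\langle v,V\rangle]\le\kappa^2|v|^2/2+2\kappa$. Averaging over $v\sim N(0,U+I/d)$ yields
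$$\mathbb E[1-w_U(V)]\le3\kappa.\tag{11}$$

Let $M$ minimize the convex function $F(U)=\mathbb Ew_U(V)$ to within $\kappa^2/(8d^2)$, and write $w=w_M$. For a unit vector $u$, the function $\phi(t)=F(M+t(uu^\top-M))$ on $[0,1]$ satisfies
$$\phi'(0)=-\tfrac12\mathbb E\big[w(V)(V_u^2-V^\top MV)\big],\qquad \phi''\le\tfrac14\sup_y|y|^4e^{-|y|^2/(2d)}\le d^2.$$
Comparing $\phi(0)$ with $\phi(\kappa/(2d^2))$ gives $-\phi'(0)\le\kappa/2$. Moreover,
$$w(y)\,y^\top My\le2w(y)\log(1/w(y))\le2(1-w(y)).$$
By (11), it follows that $\mathbb E[w(V)V_u^2]\le7\kappa$.

Let $W$ have density $w/\mathbb Ew(V)$ with respect to the law of $V$. Using $w(y)\le e^{-|y|^2/(2d)}$ for the second bound, we get
$$\mathbb EW_u^2\le8\kappa,\qquad \mathbb E|W|^p\le2(pd)^{p/2}\quad(p\ge1).\tag{12}$$

**Step 2: Fitting a convex function.** For an even convex $Q:\mathbb R^d\to\mathbb R$ with $Q(0)=0$, necessarily $Q\ge0$. Let
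$$e_Q(y)=\min_z\big\{\tfrac12|y-z|^2+Q(z)\big\},$$
with minimizer $\psi_Q(y)$. By the standard theory of Moreau envelopes [22], $\psi_Q$ is $1$-Lipschitz, and $e_Q$ is convex with the $1$-Lipschitz gradient $y-\psi_Q(y)$. Also $\psi_Q(0)=0$, so $|\psi_Q(y)|\le|y|$, and $e_Q(y)\le|y|^2/2$.

For unit $u$ and $\rho\in[0,1]$, define the Gaussian average
$$K_{u,\rho}Q(z)=\mathbb E_g\,Q\big(z-(1-\rho)z_uu+\sqrt{1-\rho^2}\,gu\big).$$
It is even and convex, and $\mathbb EK_{u,\rho}Q(G)=\mathbb EQ(G)$.

Write $\operatorname{Lip}_r(P)$ for the Lipschitz constant of $P$ on $\{|z|\le r\}$. A *dictionary* with constant $\Lambda\ge1$ is a convex set $\mathcal P\ni0$ of even convex functions vanishing at the origin such that, for all $P\in\mathcal P$ and all $u,\rho$,
$$K_{u,\rho}P-K_{u,\rho}P(0)\in\mathcal P,\qquad \mathbb E\operatorname{Lip}_{|W|}(P)^2\le\Lambda^2.$$
We choose the dictionaries in Steps 5 and 6.

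On the convex cone of pairs $(Q,a)$ with $a\ge0$ and $Q\in a\mathcal P$, consider the convex objective
$$L(Q,a)=\mathbb EQ(G)-\mathbb Ee_Q(W)+\zeta a.$$
Set $\Lambda_1=4d\Lambda/\zeta$, $t=\zeta/\Lambda_1^2$ and $\omega=\zeta t/2$. Fix any pair $(Q,a)$ whose value is within $\omega$ of the infimum. Since $L(0,0)=0$ and $L(Q,a)\ge\zeta a-d$, we have $a\le2d/\zeta$. Write $e=e_Q$, $\psi=\psi_Q$ and $Z=\psi(W)$.

Suppose that $(Q+tH,a+tb)$ is feasible and $\mathbb E\operatorname{Lip}_{|W|}(H)^2\le\Lambda_1^2$. The points $z=\psi(y)$ and $z'=\psi_{Q+tH}(y)$ have norm at most $|y|$. Strong convexity gives
$$e_{Q+tH}(y)\ge e(y)+\tfrac12|z'-z|^2+tH(z')\ge e(y)+tH(z)-\tfrac12t^2\operatorname{Lip}_{|y|}(H)^2.$$
Near-optimality of $(Q,a)$ now implies
$$\mathbb EH(Z)\le\mathbb EH(G)+\zeta b+\frac\omega t+\frac{t\Lambda_1^2}2=\mathbb EH(G)+\zeta(b+1).$$
Apply this first with $(H,b)=(P,1)$ for $P\in\mathcal P$. Then apply it with $b=0$ and $H=K_{u,\rho}Q-K_{u,\rho}Q(0)-Q$. Both perturbations are feasible, and the Lipschitz condition holds because $\max(\Lambda,2a\Lambda)\le\Lambda_1$. We obtain
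$$\mathbb EP(Z)\le\mathbb EP(G)+2\zeta\qquad(P\in\mathcal P),\tag{13}$$
$$\mathbb EK_{u,\rho}Q(Z)\le\mathbb EQ(Z)+\zeta.\tag{14}$$

**Step 3: The map $\psi$ transmits translations.** Fix $u$ and $\rho$, and put
$$h=\sqrt{2(1-\rho^2)/\pi}\;u,\qquad Z'=Z-(1-\rho)Z_uu.$$
Jensen's inequality, conditional on the sign of $g$, gives
$$Q(Z'+h)+Q(Z'-h)\le2K_{u,\rho}Q(Z).$$
Using $Z'\pm h$ as competitors in the minima defining $e(W\pm h)$, we find
$$e(W+h)+e(W-h)\le|W-Z'|^2+2K_{u,\rho}Q(Z).$$
On the other hand, $2e(W)=|W-Z|^2+2Q(Z)$. Let $\Delta=e(W+h)+e(W-h)-2e(W)$, which is nonnegative by convexity. By (14),
$$0\le\mathbb E\Delta\le(1-\rho)\,\mathbb E\big[2W_uZ_u-(1+\rho)Z_u^2\big]+2\zeta.\tag{15}$$

Taking $\rho=0$ and using $2W_uZ_u\le2W_u^2+Z_u^2/2$ gives
$$\mathbb EZ_u^2\le32\kappa+4\zeta\le36\kappa.\tag{16}$$

For general $\rho$, the bracket in (15) is at most $W_u^2$, and $1-\rho\le\pi|h|^2/2$. Hence $\mathbb E\Delta\le4\pi\kappa|h|^2+2\zeta$. A convex function with $1$-Lipschitz gradient satisfies
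$$e(y+h)-e(y)-\langle\nabla e(y),h\rangle\ge\tfrac12|\nabla e(y+h)-\nabla e(y)|^2.$$
Adding $e(y-h)-e(y)+\langle\nabla e(y),h\rangle\ge0$ shows that $2\Delta\ge|\psi(W+h)-\psi(W)-h|^2$. Since $u$ and $\rho$ are arbitrary,
$$\mathbb E|\psi(W+h)-\psi(W)-h|^2\le26\kappa|h|^2+4\zeta\qquad\text{for all }|h|\le\sqrt{2/\pi}.\tag{17}$$

**Step 4: The truncation.** Define $\Psi=w\psi$, and let $s(y)^2=y^\top(M+I/d)y$. Then
$$w=e^{-s^2/2},\qquad |\psi(y)|\le\sqrt d\,s(y),\qquad |\nabla w|\le\sqrt2\,se^{-s^2/2}.$$
These imply $|\Psi|\le\sqrt d$ and $\operatorname{Lip}(\Psi)\le3\sqrt d$.

If $|y'-y|\le1$, then $s(y)^2\le(s(y')+\sqrt2)^2\le\frac32s(y')^2+6$, and so $|\nabla w(y')|\le8\sqrt{w(y)}$. Thus, for $|h|\le\kappa$,
$$|w(y+h)-w(y)|\le8|h|\sqrt{w(y)},\qquad w(y+h)\le2\sqrt{w(y)}.\tag{18}$$
Note that $\mathbb E[w(V)f(V)]\le\mathbb Ef(W)$ for every $f\ge0$. By (16), $\|\psi_u(W+h)\|_{L^2}\le6\sqrt\kappa+\kappa$. Together with (18), this proves property 1).

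For property 2), write
$$\begin{aligned}\Psi(y+h)-\Psi(y)-h={}&w(y)\,[\psi(y+h)-\psi(y)-h]-(1-w(y))\,h\\&+[w(y+h)-w(y)]\,\psi(y+h).\end{aligned}$$
Set $y=V$ and project onto $u$. By (17), (11) and (18), the three terms have $L^2$ norms at most
$$\sqrt{26\kappa}\,|h|+2\sqrt\zeta,\qquad\sqrt{3\kappa}\,|h|,\qquad8(6\sqrt\kappa+\kappa)|h|.$$
Their sum is at most $60\sqrt\kappa\,|h|+\xi\le|h|/100+\xi$.

Finally, $|\Psi_u(y+h)|\le\min\{1,2\sqrt{w(y)}\}\,(|\psi_u(y)|+1)$. For $\tau\ge2$, property 3) therefore follows once we show
$$16\,\mathbb E\big[Z_u^2\,\mathbf 1\{|Z_u|>\tau/2\}\big]\le\tau\xi.\tag{19}$$

**Step 5: Part (a).** Let $\mathcal P$ consist of the functions
$$P(z)=\int(|z_v|-b)_+\,\lambda(dv,db),$$
where $\lambda$ is a nonnegative measure of mass at most one on pairs with $|v|=1$ and $b\ge0$. The average $K_{u,\rho}$ sends each integrand to an even, convex, $1$-Lipschitz function of a single projection. After subtracting its value at zero, any such function is again a mixture of this form, with $b$ distributed according to the increments of its derivative. Thus $\mathcal P$ is a dictionary with $\Lambda=1$.

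We next find a near-minimizer with few terms. Take a pair $(\bar Q,a)$ within $\omega/2$ of the infimum. Decreasing $a$ if necessary, assume that its representing measure has mass exactly $a$. If $a=0$, keep this pair. Otherwise draw $N$ independent pairs $(v_i,b_i)$ from the normalized measure, and set
$$Q(z)=\frac aN\sum_{i=1}^N(|z_{v_i}|-b_i)_+.$$
Symmetrization and the contraction inequality [23, Ch. 11] give
$$\mathbb E\sup_{|z|\le r}|Q(z)-\bar Q(z)|\le4ar/\sqrt N.$$
Also $|e_Q(y)-e_{\bar Q}(y)|\le\sup_{|z|\le|y|}|Q(z)-\bar Q(z)|$. Therefore $\mathbb E|L(Q,a)-L(\bar Q,a)|\le8a\sqrt{d/N}$. For a suitable $N=\mathrm{poly}(d/\xi)$, some realization $(Q,a)$ is within $\omega$ of the infimum. We use it in Steps 2–4. Evaluating $\psi$ is then a convex quadratic program of polynomial size.

By (13), $\mathbb E(|Z_u|-b)_+\le\mathbb E(|g|-b)_++2\zeta$ for every $b\ge0$. Use this bound for $b\le B:=d\zeta^{-1/3}$, and use $|Z|\le|W|$ for $b>B$. With (12), we get
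$$\begin{aligned}\mathbb E\big[Z_u^2\mathbf 1\{|Z_u|>\tau/2\}\big]&\le4\,\mathbb E(|Z_u|-\tau/4)_+^2=8\int_{\tau/4}^\infty\mathbb E(|Z_u|-b)_+\,db\\&\le4\,\mathbb E(|g|-\tau/4)_+^2+16\zeta B+4\,\mathbb E|W|^4/B^2\\&\le Ce^{-\tau^2/32}+144\,d\,\zeta^{2/3}.\end{aligned}$$
This proves (19) for $\tau=C\sqrt{\log(1/\xi)}$.

**Step 6: Part (b).** A polynomial $P$ is *SoS-convex* [24] if $v^\top\nabla^2P(z)v$ is a sum of squares in $(z,v)$. The SoS-convex polynomials of degree at most $k$ form a closed convex cone, described by a semidefinite program of size $(kd)^{O(k)}$. This cone is preserved by affine substitutions in $z$, and hence by $K_{u,\rho}$.

Let $\mathcal P$ consist of its even members with $P(0)=0$ and $\mathbb EP(G)\le k^{k/2}$. The closure condition of a dictionary holds because $K_{u,\rho}P(0)\ge0$. Since $P\ge0$, Gaussian hypercontractivity gives
$$\|P(G)\|_{L^2}\le C^k\|P(G)\|_{L^1}\le C^kk^{k/2}.$$
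Expanding in Hermite polynomials shows that all coefficients of $P$ are at most $(kd)^{O(k)}$ in absolute value. By (12), $\mathcal P$ is a dictionary with $\Lambda=(kd)^{O(k)}$.

The polynomial $z_u^k$ belongs to $\mathcal P$, so (13) gives $\mathbb EZ_u^k\le2k^{k/2}$. The left side of (19) is thus at most $32k^{k/2}(2/\tau)^{k-2}$. This is at most $\tau\xi$ for $\tau=C\sqrt k\,\xi^{-1/(k-1)}$.

It remains to compute $M$ and $Q$. We use the following guarantee [25]. On a convex set of diameter $D$, with unbiased stochastic subgradients of norm at most $A$, averaged projected stochastic gradient descent has excess value $O(DA\log(2/\beta)/\sqrt N)$ after $N$ steps, with probability $1-\beta/2$.

For $F$, the stochastic gradient $-\frac12w_U(V)VV^\top$ has Frobenius norm at most $d$. With $M$ fixed, use fresh samples to minimize $\mathbb Ew(V)\cdot L(Q,a)$ to accuracy $\omega/2$, subject to $a\le2d/\zeta$. This constraint does not change the infimum, and the feasible set has diameter $(kd)^{O(k)}/\zeta$ in coefficient space. An unbiased subgradient has entry
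$$w(V)\,\big[\mathbb E\,p(G)-p(\psi_Q(V))\big]$$
for each monomial $p$, and entry $\zeta w(V)$ for $a$. Its norm is at most $(kd)^{O(k)}$, because $|\psi_Q(y)|\le|y|$ and $w(y)\le e^{-|y|^2/(2d)}$. Each step requires one evaluation of $\psi_Q$, which is a strongly convex minimization, and one semidefinite projection. This gives the stated bounds. ∎

### B. Proof of Theorem 1

**Calibration and running time.** Apply Lemma 1 to each $V_j$. We may increase $\tau$ to at least $300$, since this preserves Definition 2. In case (a), take the exact moments in (7). In case (b), take empirical moments of fresh noise samples. As $|\Psi_j|\le\sqrt d$, polynomially many suffice, and the whole calibration is valid with probability $1-\beta/4$. We condition on a valid calibration, which is independent of the $Y_i$.

The sublevel sets of $S_0$ are boxes, so $\theta_0$ can be sampled in polynomial time. For the later draws we use the following result [18], [19]. If $F$ is convex and $A$-Lipschitz on a ball of radius $r$, one can sample in time $\mathrm{poly}(d,Ar,1/\varepsilon')$ from a law within a factor $e^{\pm\varepsilon'}$ of the density proportional to $e^{-F}$. Since $J\le3\ell$, the running times follow.

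**Privacy.** The score $S_0$ has sensitivity one, so the first draw is $\varepsilon/2$-DP. On $\mathcal S$ we have $z^\top Uz\ge\langle u,z\rangle^2$, and hence
$$-\tau/4\le f_{u,U}\le2\tau.$$
Given $\theta_j$, each $z_i$ depends only on $X_i$. The sensitivity of $S(t)$ is therefore at most $9\tau/(4n)$. An exact draw in round $j$ would be $\varepsilon/(4J)$-DP, and the approximate draw is $\varepsilon/(2J)$-DP. Composition gives $\varepsilon$-DP for every dataset, whether or not the calibration is valid.

**The starting point.** By (3) and Hoeffding's inequality, the following holds with probability $1-de^{-cn}$. In each coordinate, at most $n/4$ observations, including the corrupted ones, are farther than $1$ from $\mu_l$.

On this event, the grid point nearest to $\mu$ has $S_0\le n/4$. Every $\theta$ with $\|\theta-\mu\|_\infty>3$ has $S_0\ge3n/4$. Such a point is selected with probability at most $(2R+3)^de^{-\varepsilon n/8}$. By (10), $|\theta_0-\mu|\le r_0$ with probability at least $1-\beta/4$.

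**The population score.** Fix a round and drop the index $j$. For $\theta$ with $|\theta-\mu|\le r$, put $h=(\mu-\theta)/s$. Then $|h|\le\gamma\le\kappa$, and the uncorrupted points are $z_i=\Psi(Y_i/s+h)$. Let $m(h)$ and $\Gamma(h)$ be the mean and second moment matrix of $\Psi(V+h)$. Properties 1) and 2), together with (7) and $\xi\le\gamma/100$, give
$$|m(h)-m-h|\le0.03\gamma,\qquad\|\Gamma(h)-\Gamma\|_{\rm op}\le2(1.02\gamma)+\xi\le3\gamma.$$
Define
$$A(u,U)=\mathbb Ef_{u,U}(\Psi(V+h))-\langle U,\Gamma\rangle/\tau-\langle u,m\rangle.$$
Dropping the cap in (8) and using $\tau\ge300$, we obtain
$$A(u,U)\le\langle u,h\rangle+0.04\gamma\qquad\text{for all }(u,U)\in\mathcal S.\tag{20}$$
If $|u|=1$ and $U=uu^\top$, the cap removes at most $(2z_u^2/\tau)\mathbf 1\{|z_u|>\tau\}$. By property 3), this has expectation at most $2\xi$. Therefore
$$A(u,uu^\top)\ge\langle u,h\rangle-0.06\gamma.\tag{21}$$

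**The empirical score.** For fixed $h$ and the uncorrupted points, let
$$D_h=\sup_{(u,U)\in\mathcal S}\Big|\frac1n\sum_if_{u,U}(z_i)-\mathbb Ef_{u,U}(z_1)\Big|.$$
Let $\sigma_i$ be independent random signs. Since $x\mapsto\min(x,2\tau)$ is $1$-Lipschitz and vanishes at zero, symmetrization and contraction give
$$\mathbb ED_h\le\frac4n\,\mathbb E\Big|\sum_i\sigma_iz_i\Big|+\frac4{n\tau}\,\mathbb E\Big\|\sum_i\sigma_iz_iz_i^\top\Big\|_{\rm op}.$$
The first expectation is at most $\sqrt{nd}$. The matrix summands have norm at most $d$, and their total variance is $n\|\mathbb E|z_1|^2z_1z_1^\top\|_{\rm op}\le nd$. By the matrix Bernstein inequality [26, Thm. 6.1.1], the second expectation is at most $\sqrt{2nd\log(2d)}+\frac13d\log(2d)$.

Next, $|f_{u,U}(z)|\le2\sqrt{z^\top Uz}$, as one checks separately for $z^\top Uz\le\tau^2$ and $z^\top Uz>\tau^2$. So each $f_{u,U}(z_1)$ has second moment at most $4$ and absolute value at most $2\tau$. Bousquet's inequality [23, Thm. 12.5] gives, with probability $1-e^{-x}$,
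$$D_h\le2\,\mathbb ED_h+C\sqrt{x/n}+C\tau x/n.$$

The function $h\mapsto D_h$ is $18d$-Lipschitz. Cover $\{|h|\le\gamma\}$ by a net of mesh $\gamma/(1800d)$ and size at most $(Cd)^d$, and take $x=d\log(Cd)+\log(4J/\beta)$. By (10) and $\gamma\ge\kappa\alpha$, with probability $1-\beta/4$ we have
$$\sup_{|h|\le\gamma}D_h\le0.03\gamma$$
in all $J$ rounds. Because this bound is uniform in $h$, it applies to the data-dependent point $\theta_j$.

Corruption changes the average in (9) by at most $9\tau\eta/4\le0.01\gamma$. Combine these bounds with (20) and (21), using $|u|\le1$ on $\mathcal S$ for the upper bound and a unit $u$ parallel to $h-t$ for the lower bound. The result is
$$\big|\,S(t)-|t-h|\,\big|\le\gamma/10\qquad\text{for every }t.\tag{22}$$

**Halving the error.** Suppose that $|\theta_j-\mu|\le r_j$. By (22), $S\le0.2\gamma$ on the ball $|t-h|\le\gamma/10$, which lies in the sampling domain. Also $S\ge0.4\gamma$ whenever $|t-h|>\gamma/2$. Comparing volumes, and allowing for the error of the sampler,
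$$\mathbb P\big(|t-h|>\gamma/2\big)\le2\cdot20^d\exp\Big(-\frac{\varepsilon n\gamma}{90J\tau}\Big)\le\frac\beta{4J}$$
by (10). Outside this event, $|\theta_{j+1}-\mu|=s_j|t-h|\le r_{j+1}$. Induction gives $|\theta_J-\mu|\le\alpha$. The calibration, the starting point, the uniform deviation bound and the $J$ draws each account for failure probability at most $\beta/4$. ∎

### C. Proof of Proposition 1

We use the hidden-direction method of [21], matching Gaussian moments for both the noise and the corrupted data. Constants in this proof depend on $k$.

For $\sigma\ge1$ and numbers $b_0,\dots,b_k$, there is a polynomial $p$ of degree at most $k$ with
$$\int_{-\sigma}^{\sigma}x^jp(x)\,dx=b_j\quad(0\le j\le k),\qquad\sup_{[-\sigma,\sigma]}|p|\le\frac C\sigma\max_j\frac{|b_j|}{\sigma^j}.\tag{23}$$
For $\sigma=1$ this follows from invertibility of the Gram matrix of the monomials. The general case follows by scaling.

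Let $\varphi$ be the standard normal density, and put $\sigma=(c/\eta)^{1/k}\ge1$. The moments of $\frac\eta{4\sigma}\mathbf 1_{[-2\sigma,2\sigma]}$ of orders $0,\dots,k$ are at most $2^kc$ in absolute value. By (23), they can be canceled by a function $p$ supported on $[-1,1]$, with $|p|\le\varphi$ when $c$ is small. Then
$$p_0=\varphi+\frac\eta{4\sigma}\mathbf 1_{[-2\sigma,2\sigma]}+p$$
is a density with the same first $k$ moments as $\varphi$. It is at least $\eta/(4\sigma)$ on $[-2\sigma,2\sigma]$.

Let $\delta=c'\eta\sigma\le1$. The shifted density $p_0(\cdot-\delta)$ is at least $\eta/(4\sigma)$ on $[-\sigma,\sigma]$. Its moments of orders $1,\dots,k$ differ from those of $\varphi$ by $O(\delta)$. By (23) with $b_0=0$, they can be restored by a correction on $[-\sigma,\sigma]$ of magnitude at most $C\delta/\sigma^2$. For small $c'$ this is at most $\eta/(4\sigma)$. We obtain a density $p_1$ that matches $k$ Gaussian moments and is within total variation distance $\eta/4$ of $p_0(\cdot-\delta)$. Note that $\delta$ is a constant multiple of $\eta^{1-1/k}$.

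For a unit vector $v$ and $i\in\{0,1\}$, let $P_{i,v}$ have density $p_i$ along $v$ and be independently standard Gaussian on $v^\perp$. Then
$$\mathcal D=P_{0,v},\qquad\mathcal D'=P_{1,v},\qquad\mu=\delta v$$
is an admissible instance. So is $\mathcal D=\mathcal D'=N(0,I_d)$ with $\mu=0$.

Put $a_i=p_i/\varphi-1$ and $\chi^2=\max_i\mathbb Ea_i(g)^2$, which is finite and independent of $d$. The Hermite expansion of $a_i$ has no terms of degree at most $k$. Hence
$$|\mathbb E\,a_i(G_v)a_i(G_{v'})|\le\chi^2|\langle v,v'\rangle|^{k+1}.$$
A random choice gives $2^{\Omega(\sqrt d)}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Fix $i$ and a query $f$. Suppose that, for $N$ of these vectors, the mean of $f$ under $P_{i,v}$ differs from its Gaussian mean by more than $d^{-k/8}$. Applying Cauchy–Schwarz to a suitably signed sum of the $a_i(G_v)$ gives
$$N^2d^{-k/4}\le\chi^2\big(N+N^2d^{-(k+1)/4}\big).$$
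For large $d$, this implies $N\le2\chi^2d^{k/4}$.

Now answer every query with its Gaussian mean. The algorithm must then output a point within $\delta/3$ of zero with probability $2/3$, provided $c_k$ is small enough. Unless it makes $2^{\Omega(\sqrt d)}$ queries, averaging gives a vector $v$ for which all these answers are also valid for the instance $(P_{0,v},P_{1,v},\delta v)$ with probability at least $0.9$. On that instance, an oracle that returns the Gaussian answer whenever it is valid forces error at least $2\delta/3$ with probability greater than $1/2$. This contradicts the assumed accuracy. ∎
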